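# The least possible number of steps of an anchored algorithm for λ-strict pseudo-contractions in $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Peng and Hu studied an anchored iteration for countable families of λ-strict pseudo-contractions in 2-uniformly smooth Banach spaces. We determine how fast it can be in $\ell_p^d$, $p>2$, when both the mappings and the parameters are chosen as favourably as possible. Suppose that the mappings are defined on the whole space, that their common fixed point set is bounded and has more than one point, and that the step sizes obey the usual nonexpansiveness restriction. Start the iteration at its anchor. Then the least possible number of steps that halves the distance to the fixed point set, for all anchors at a distance of two to three times its diameter, is $d^{\sigma_p+o(1)}$. The exponent $\sigma_p$ is explicit. It is zero for $p\le 6$, is positive for $p>6$, and tends to $2/3$ as $p\to\infty$. The lower bound holds for every such family, and a single nonlinear mapping shows that its exponent is sharp.

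**Keywords** λ-Strict pseudo-contractive mapping · Accretive mapping · Rate of convergence · Lower bound

**Mathematics Subject Classification** 47H09 · 47H06 · 47J25

## 1 Introduction

In this paper $2<p<\infty$, and $E=\ell_p^d$ is $\mathbb R^d$ with the norm $\|\cdot\|=\|\cdot\|_p$ and the unit vectors $e_1,\dots,e_d$. For a real number $t$ put $J_pt=|t|^{p-2}t$, and let $J_p$ act on vectors coordinatewise. The normalized duality mapping is $Jx=\|x\|^{2-p}J_px$, with $J0=0$.

A mapping $B$ is *accretive* if $\langle Bx-By,J_p(x-y)\rangle\ge0$ for all $x,y$. If $S$ is nonexpansive, then $I-S$ is accretive.

Let $C\subset E$ be closed and convex, and let $0<\lambda<1$. A mapping $T:C\to C$ is a *λ-strict pseudo-contraction* if $B=\lambda(I-T)$ satisfies

$$\|Bx-By\|^2\le\langle Bx-By,J(x-y)\rangle,\qquad x,y\in C.\tag{1.1}$$

We write $F(T)$ for its fixed point set.

Yao, Liou and Marino [2] introduced an anchored iteration for one such mapping in a Hilbert space. Wen, Peng and Hu [1] extended it to countable families in 2-uniformly smooth Banach spaces with a weakly sequentially continuous duality mapping. Their scheme is

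$$x_{n+1}=P_C\Big((1-k-\alpha_n)x_n+k\sum_{i=1}^\infty\eta_i^nT_ix_n\Big),\tag{1.2}$$

where $P_C$ is a sunny nonexpansive retraction onto $C$, $0<k<2\lambda/C_2$, and $C_2$ is the smoothness constant of the space. Under conditions on $\alpha_n$ and on the weights $\eta_i^n$, they obtain strong convergence to a point of $F=\bigcap_iF(T_i)$.

Every $\ell_p^d$ satisfies their hypotheses with $C_2=p-1$, whatever the dimension. It is therefore natural to ask whether their theorem can be supplemented by a rate that does not depend on $d$, at least for well chosen mappings.

The scheme (1.2) is anchored at the origin. Instead of translating the mappings, we move the anchor to a point $u\in C$ and consider

$$x_1(u)=u,\qquad x_{n+1}(u)=P_C\Big(\alpha_nu+(1-k_n-\alpha_n)x_n(u)+k_n\sum_{i=1}^\infty\eta_i^nT_ix_n(u)\Big).\tag{1.3}$$

Here $P_C$ is any nonexpansive retraction onto $C$, and each $T_i$ is a λ-strict pseudo-contraction of $C$. We call the parameters *admissible* if, for all $n$,

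$$\eta_i^n\ge0,\qquad\sum_i\eta_i^n=1,\qquad0\le\alpha_n<1,\qquad0\le(p-1)k_n\le2\lambda(1-\alpha_n).\tag{1.4}$$

The last condition is the one on which the contraction estimates (3.1) and (3.13) of [1] rest.

Suppose that $F$ has diameter $D\in(0,\infty)$ and that $C$ contains all points within distance $3D$ of $F$. The *halving time* of (1.3) is the least $n\ge1$ such that

$$\operatorname{dist}(x_{n+1}(u),F)\le\tfrac12\operatorname{dist}(u,F)\quad\text{whenever}\quad2D\le\operatorname{dist}(u,F)\le3D.$$

Define

$$\nu=\nu_p=\max_{0\le t\le1}t\Big(\frac{1-t^{p/2-1}}{1+t^{p/2}}\Big)^2,\qquad\sigma_p=\max\Big\{0,\;1-\frac2p-\frac1{1+2\nu_p}\Big\}.\tag{1.5}$$

We will prove that the smallest halving time, over all such families and all admissible parameters, is $d^{\sigma_p+o(1)}$. We have $\sigma_p>0$ exactly when $p>6$, and $\sigma_p\to2/3$ as $p\to\infty$. The assumption $D>0$ is essential, since a constant mapping can be treated in a number of steps independent of $d$.

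The earlier lower bounds known to us are worst-case results. Bravo and Cominetti [3] treat averaged iterations, Bravo, Cominetti and Lee [4] treat Halpern iterations, and [5] treats oracle algorithms in $\ell_p$. Such results exhibit hard mappings, whereas our lower bound applies to every family in the class above.

Restrictions that a non-Euclidean norm places on nonexpansive mappings go back at least to de Figueiredo and Karlovitz [6]. Recent qualitative rigidity theorems for locally compact accretive mappings, whose proofs also use two-point distributions, are in [7]. The constant $1+\nu_p$ is that of Liskevich and Semenov [8]. The barrier argument in Theorem 3.1 is modelled on the comparison principle for viscosity solutions [9].

## 2 Preliminaries

We begin with two known inequalities.

**Lemma 2.1** [10] *For $x,y\in E$ we have $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2$. Consequently, if $B$ satisfies (1.1) and $\kappa\ge0$, then*

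$$\|(I-\kappa B)x-(I-\kappa B)y\|^2\le\|x-y\|^2-\kappa\big(2-(p-1)\kappa\big)\langle Bx-By,J(x-y)\rangle.$$

In particular, $I-\kappa B$ is nonexpansive for $0\le\kappa\le2/(p-1)$. Since $E$ is strictly convex, it follows that $F$ is closed and convex.

**Lemma 2.2** (cf. [8]) *Every bounded real random variable $\xi$ satisfies*

$$\mathbb E\xi\cdot\mathbb EJ_p\xi\ge-\nu_p\,\mathbb E|\xi|^p,\tag{2.1}$$

*with equality for some two-valued $\xi$ such that $\mathbb E|\xi|^p=1$. Moreover, $\nu_p\in(0,1]$ is strictly increasing in $p$, $\nu_6=1/4$, and $\nu_p\to1$ as $p\to\infty$.*

*Proof* For $0\le t\le1$,

$$(1\pm t)(1\pm t^{p-1})=(1\pm t^{p/2})^2\pm t(1-t^{p/2-1})^2.$$

Write $\hat a=|a|^{p/2}\operatorname{sgn}a$. By homogeneity, $(a-b)(J_pa-J_pb)\le(1+\nu)(\hat a-\hat b)^2$ for all real $a,b$. Apply this to two independent copies of $\xi$ to get

$$\mathbb E|\xi|^p-\mathbb E\xi\cdot\mathbb EJ_p\xi\le(1+\nu)\operatorname{Var}\hat\xi\le(1+\nu)\mathbb E|\xi|^p.$$

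Both inequalities are equalities if $\xi$ takes the values $1$ and $-t$, where $t$ is a maximizer in (1.5), with probabilities chosen so that $\mathbb E\hat\xi=0$. We may then normalize $\xi$.

For $0<t<1$, the expression maximized in (1.5) increases strictly with $p$ and tends to $t$. For $p=6$ it equals $t(1-t)^2/(t+(1-t)^2)^2$. This is at most $1/4$, with equality when $t=(1-t)^2$. □

Since

$$1-\frac2p-\frac1{1+2\nu}=\frac{2\big((p-2)\nu-1\big)}{p(1+2\nu)},$$

the properties of $\sigma_p$ stated in the introduction follow.

In the next two lemmas, $B:\ell_p^N\to\ell_p^N$ is Lipschitz, accretive and *symmetric*, meaning that it commutes with all signed permutations of the coordinates. We put

$$\Phi(y)=\langle By,J_py\rangle,\qquad\Phi_m(s)=\Phi\big(s(e_1+\dots+e_m)\big),\qquad\Phi_0=0.$$

Inequalities between vectors are coordinatewise, and $y1_S$ is the restriction of $y$ to a set $S$ of coordinates.

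**Lemma 2.3** *Let $x,y\ge0$. Then $By\ge0$, and the following hold.*

(a) *If $2x\le y$, then $\Phi(x)\le\Phi(y)$.*

(b) *For every $S$ and every $a>0$, we have $a^{p-1}\langle By,J_p(y1_S)\rangle\le\Phi(y)+\Phi\big((a+1)y1_S\big)$.*

(c) *For $1\le m\le N$ and $s>0$, we have $\Phi_m(s)\le\Phi_1((2m+1)s)$.*

*Proof* Changing the sign of $y_j$ changes the sign of $B_j(y)$. Hence $B_j(y)=0$ if $y_j=0$. If $y_j>0$, accretivity applied to $y$ and its reflection gives $B_j(y)\ge0$.

For (a), observe that

$$\Phi(x)\le\langle Bx,J_p(y-x)\rangle\le\langle By,J_p(y-x)\rangle\le\Phi(y).$$

For (b), put $y'=(a+1)y1_S$. Then $J_p(y'-y)=a^{p-1}J_p(y1_S)-J_p(y1_{S^c})$, and so

$$a^{p-1}\langle By,J_p(y1_S)\rangle-\Phi(y)\le\langle By,J_p(y'-y)\rangle\le\langle By',J_p(y'-y)\rangle\le\Phi(y').$$

For (c), apply (b) with $y=s(e_1+\dots+e_m)$, $S=\{1\}$ and $a=2m$. The left side is $(2m)^{p-1}\Phi_m(s)/m\ge2\Phi_m(s)$. □

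A symmetric accretive mapping can grow arbitrarily fast along a single ray. The next lemma limits its growth on average over vectors whose coordinates are spread over many scales.

**Lemma 2.4** *Let $p>6$, $1\le m\le N$ and $r,M>0$. Let $X_1,\dots,X_m$ be independent, with density proportional to $e^{-rx-x^2/(2M)}$ on $[0,\infty)$. For $i=0,1,\dots$, let $m_i$ be the number of $j$ with $i\le X_j<i+1$, and put $a_i=2(i+3)e^{i+1}$. For $t>0$ set*

$$Y=t(e^{X_1},\dots,e^{X_m},0,\dots,0),\qquad\phi(t)=\mathbb E\,\Phi(Y),\qquad\psi(t)=\mathbb E\sum_i\Phi_{m_i}(a_it).$$

*Then $\Phi_m(t/2)\le\phi(t)\le\psi(t)$ and*

$$t\phi'(t)\le\frac{(1+\nu)r-(p-1)}{\nu}\,\phi(t)+\frac5M\,\psi(t).\tag{2.2}$$

*Proof* The inequality $\Phi_m(t/2)\le\phi(t)$ follows from Lemma 2.3(a). Put

$$S_i=\{j:i\le X_j<i+1\},\qquad\mu_i=\langle BY,J_p(Y1_{S_i})\rangle,\qquad\Sigma=\sum_i\Phi_{m_i}(a_it).$$

Lemma 2.3(b) with $a=i+2$, followed by Lemma 2.3(a), gives $\mu_i\le(i+2)^{1-p}(\Phi(Y)+\Sigma)$. Since $\sum_i(i+1)(i+2)^{1-p}\le1/2$, we have

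$$\Phi(Y)\le\sum_i(i+1)\mu_i\le\tfrac12(\Phi(Y)+\Sigma).$$

Therefore

$$\Phi(Y)\le\Sigma,\qquad\sum_{j\le m}X_jY_j^{p-1}B_j(Y)\le\sum_i(i+1)\mu_i\le\Sigma.\tag{2.3}$$

In particular, $\phi\le\psi$.

Next we restrict $B$ to the span of $e_1,\dots,e_m$, which it leaves invariant. By Rademacher's theorem, for each $t$ this restriction is almost surely differentiable at $Y$. Its derivative satisfies $\langle B'(Y)v,J_pv\rangle\ge0$ for all $v$.

Take $v_j=Y_j\xi_j$, where the $\xi_j$ are independent copies of the extremal variable in Lemma 2.2. The expectation of $\xi_iJ_p\xi_j$ is $1$ for $i=j$ and $-\nu$ otherwise. Averaging over the $\xi_j$ thus gives

$$\nu\langle B'(Y)Y,J_pY\rangle\le(1+\nu)\sum_{j\le m}Y_j^p\,\partial_jB_j(Y).\tag{2.4}$$

Since $B$ is Lipschitz and $Y$ has moments of all orders, dominated convergence yields

$$t\phi'(t)=(p-1)\phi(t)+\mathbb E\langle B'(Y)Y,J_pY\rangle.\tag{2.5}$$

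Finally, $Y_j\partial_jB_j(Y)$ is the derivative of $B_j(Y)$ with respect to $X_j$. We integrate by parts in $X_j$. The boundary term at infinity vanishes, and the one at $0$ is nonpositive because $B_j(Y)\ge0$. Hence

$$\mathbb E\,Y_j^p\partial_jB_j(Y)\le\mathbb E\,\big(r-p+1+X_j/M\big)Y_j^{p-1}B_j(Y).$$

Sum over $j$, and use (2.3)–(2.5) together with $(1+\nu)/\nu\le5$. This proves (2.2). □

## 3 Main result

We first show that an accretive mapping which is flat along the coordinate axes must be small, in the radial direction, at some vertex of a cube.

**Theorem 3.1** *Let $p>6$ and $\varepsilon>0$. There is a constant $K=K(p,\varepsilon)$ with the following property. Let $B:\ell_p^N\to\ell_p^N$ be Lipschitz and accretive, let $\delta>0$, and suppose that*

$$\|B(se_j)\|\le|s|(|s|+\delta)^{p-2},\qquad s\in\mathbb R,\ 1\le j\le N.\tag{3.1}$$

*Then for each $s\ge\delta$ there is $y\in\{-s,s\}^N$ such that*

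$$\langle By,J_py\rangle\le K\,N^{1+\frac1{1+2\nu}+\varepsilon}\,s^{2p-2}.$$

*Proof* We may assume that $\varepsilon\le1/3$. Replace $B$ by the average of $g^{-1}Bg$ over all signed permutations $g$. The new mapping is Lipschitz, accretive and symmetric, and it satisfies (3.1). Its value $\Phi_N(s)$ is the mean of the original quantity $\langle By,J_py\rangle$ over $\{-s,s\}^N$. So it suffices to bound $\Phi_N(s)$.

First we construct a barrier. Put

$$H(\beta)=\frac{(1+\nu)\beta}{\nu\beta+p-1},\qquad h=H(2p-2)+\varepsilon=1+\frac1{1+2\nu}+\varepsilon,\qquad c=H'(2p-2).$$

On $[p,2p-2]$ the function $H$ is increasing, concave and greater than $1$. Also $h\le2$. For a number $\kappa\in(0,1]$ chosen below and for real $m,s>0$, define

$$W(m,s)=m^{h-c(p-2)}s^p\big((m^cs)^\kappa+\delta^\kappa\big)^{(p-2)/\kappa}.$$

Set also $W(0,s)=0$. Direct differentiation gives

$$\beta:=\frac{\partial\log W}{\partial\log s}\in[p,2p-2],\qquad h_0:=\frac{\partial\log W}{\partial\log m}=h+c(\beta-2p+2).$$

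By the concavity of $H$,

$$1\le H(\beta)+\varepsilon\le h_0\le2.\tag{3.2}$$

The second derivatives of $\log W$ with respect to $(\log m,\log s)$ are bounded by $\kappa$ times a constant that depends only on $p$.

We now fix the constants, in the following order. Put

$$K_0=2+6\sum_{i\ge0}\big(2e(i+3)\big)^{2p}e^{-\varepsilon i}.$$

Choose $\Lambda,M>1$ such that

$$2^{2p}K_0\Big(\Lambda^{-\varepsilon}+\frac{10}{M\varepsilon}\Big)<\frac12.\tag{3.3}$$

With $a_i$ as in Lemma 2.4, choose an integer $L\ge1$ such that $\sum_{i>L}a_i^{2p}e^{-i^2/(2M)}\le1$. Lastly, by Taylor's formula, choose $\kappa$ so small that, for all $m,s>0$,

$$W(m',s')\le2W(m,s)\Big(\frac{m'}m\Big)^{h_0}\Big(\frac{s'}s\Big)^\beta\quad\text{if}\quad e^{-2pL}\le\frac{m'}m\le1,\quad\frac1\Lambda\le\frac{s'}s\le2a_L.\tag{3.4}$$

Here $\beta$ and $h_0$ are evaluated at $(m,s)$. All these constants depend only on $p$ and $\varepsilon$.

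By Lemma 2.3(c) and (3.1),

$$\Phi_m(s)\le(2m+1)^{2p-2}s^p(s+\delta)^{p-2}\le(2m+1)^{2p-2}W(m,s).\tag{3.5}$$

Thus

$$\Gamma=\sup\{\Phi_m(s)/W(m,s):1\le m\le N,\ s>0\}$$

is finite. If $\Gamma=0$ there is nothing to prove. Otherwise, choose $(m,s)$ with

$$\Phi_m(s)\ge\tfrac12\Gamma W(m,s).\tag{3.6}$$

Next we show that $m<e^{2pL}$. Suppose that $m\ge e^{2pL}$. Evaluate $\beta$ and $h_0$ at $(m,s)$, and put

$$r=\frac{\beta}{H(\beta)+\varepsilon/2}\in[3,2p].$$

By (3.2), $rh_0-\beta\ge r\varepsilon/2\ge\varepsilon$. The coefficient of $\phi$ in (2.2) would equal $\beta$ if $r$ were replaced by $\beta/H(\beta)$. Since $\beta/H(\beta)-r\ge3\varepsilon/4$ and $(1+\nu)/\nu\ge2$, we obtain

$$rh_0\ge\beta+\varepsilon,\qquad\frac{(1+\nu)r-(p-1)}\nu\le\beta-\varepsilon.\tag{3.7}$$

Apply Lemma 2.4 with these $m,r,M$, and let $s/\Lambda\le t\le2s$. The variable $m_i$ is binomial with $m$ trials. Its success probability is at most $\mathbb P(X_1\ge i)\le e^{-ri-i^2/(2M)}$.

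For $i\le L$, put $\bar m_i=me^{-ri}\ge1$. Then $\mathbb E\,m_i^2\le2\bar m_i^2$. By (3.2),

$$W(m_i,a_it)\le\big(1+m_i^2/\bar m_i^2\big)W(\bar m_i,a_it).$$

Using (3.4) and (3.7), we get

$$\mathbb E\,W(m_i,a_it)\le6W(m,s)e^{-rh_0i}(a_it/s)^\beta\le6\big(2e(i+3)\big)^{2p}e^{-\varepsilon i}\,W(m,s)(t/s)^\beta.$$

For $i>L$, the bounds on the logarithmic derivatives of $W$ give $W(m_i,a_it)\le(m_i/m)a_i^{2p}W(m,t)$. Hence, by (3.4),

$$\mathbb E\,W(m_i,a_it)\le2a_i^{2p}e^{-i^2/(2M)}\,W(m,s)(t/s)^\beta.$$

Summing over $i$, we find that

$$\phi(t)\le\psi(t)\le K_0\Gamma W(m,s)(t/s)^\beta,\qquad s/\Lambda\le t\le2s.\tag{3.8}$$

By (2.2) and (3.7), $t\phi'\le(\beta-\varepsilon)\phi+5\psi/M$. Integrate the derivative of $(t/s)^{\varepsilon-\beta}\phi(t)$ from $s/\Lambda$ to $2s$, and use (3.8). This gives

$$2^{\varepsilon-\beta}\phi(2s)\le K_0\Gamma W(m,s)\Big(\Lambda^{-\varepsilon}+\frac{10}{M\varepsilon}\Big).$$

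Lemma 2.4 and (3.3) now yield $\Phi_m(s)\le\phi(2s)<\frac12\Gamma W(m,s)$, which contradicts (3.6).

Finally, since $m<e^{2pL}$, (3.5) and (3.6) give $\Gamma\le2(2e^{2pL}+1)^{2p-2}$. For every $s\ge\delta$, therefore,

$$\Phi_N(s)\le\Gamma W(N,s)\le2^{(p-2)/\kappa}\,\Gamma N^hs^{2p-2}.$$

This completes the proof. □

We can now prove the lower bound for the iteration. It does not require $F$ to be bounded.

**Theorem 3.2** *Let $p>6$ and $\varepsilon>0$. There is a constant $K=K(p,\varepsilon)$ with the following property. Let $C$ be a closed convex nonexpansive retract of $\ell_p^d$, let $T_i:C\to C$ be λ-strict pseudo-contractions, and let the parameters in (1.3) be admissible. Suppose that $q\pm z\in F$ with $z\ne0$, and that $C$ contains the closed ball of radius $6\|z\|$ about $q$. Then for every $n\ge1$ there is an anchor $u$ such that*

$$\|u-q\|=6\|z\|,\qquad\|x_{n+1}(u)-q\|\ge\big(6-Kn\,d^{\,\varepsilon-\sigma_p}\big)\|z\|.$$

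*Proof* After a translation and a dilation, we may assume that $q=0$ and $\|z\|=1$. Put

$$B_n=\lambda\sum_i\eta_i^n(I-T_i).$$

The series converges because $\lambda\|x-T_ix\|\le\|x\|$. By convexity of $\|\cdot\|^2$, the mapping $B_n$ satisfies (1.1). It vanishes on $[-z,z]$.

First we estimate $B_n$ along the axes. Let $N=\lceil d/2\rceil$ and $\delta=N^{-1/p}$. Relabel the coordinates so that $|z_1|\le\dots\le|z_d|$. Then $|z_j|\le\delta$ for $j\le N$.

Let $y=se_j$ with $j\le N$ and $|s|\le1$. Apply (1.1), written in terms of $J_p$, to the pairs $(y,z)$ and $(y,-z)$, and add. We obtain

$$\big(\|y-z\|^{p-2}+\|y+z\|^{p-2}\big)\|B_ny\|^2\le\langle B_ny,J_p(y-z)+J_p(y+z)\rangle.$$

The factor in parentheses is at least $1$. The vector $J_p(y-z)+J_p(y+z)$ has only one possibly nonzero coordinate, namely $J_p(z_j+s)-J_p(z_j-s)$. By the mean value theorem,

$$\|B_n(se_j)\|\le2(p-1)|s|(|s|+\delta)^{p-2}.\tag{3.9}$$

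Next we regard the iterates as functions of the anchor. By (1.4) and Lemma 2.1, the mapping $(1-\alpha_n)I-(k_n/\lambda)B_n$ is $(1-\alpha_n)$-Lipschitz. Induction shows that $u\mapsto x_n(u)$ is nonexpansive on $C$ and that $x_n(0)=0$. Since $P_Cu=u$, we also have

$$\|x_{n+1}(u)-u\|\le(1-\alpha_n)\|x_n(u)-u\|+\frac2{p-1}\|B_nu\|.\tag{3.10}$$

Fix $n$, and define $Gy=y-x_{n+1}(P_Cy)$ for $y\in E$. This mapping is accretive and 2-Lipschitz, and $G0=0$. For $j\le N$ we have

$$\|G(se_j)\|\le4n|s|(|s|+\delta)^{p-2}.$$

For $|s|\le1$ this follows from (3.9) and (3.10). For $|s|>1$ it follows from $\|Gy\|\le2\|y\|$.

Finally, restrict $G/(4n)$ to the span of $e_1,\dots,e_N$, and keep only the first $N$ coordinates of its values. The resulting mapping is accretive and satisfies (3.1). Theorem 3.1 with $s=6\delta$ gives a vector $u$ with $\|u\|=6$, hence $u\in C$, such that

$$6^p-\langle x_{n+1}(u),J_pu\rangle=\langle Gu,J_pu\rangle\le4nK\,6^{2p-2}N^{1+\frac1{1+2\nu}+\varepsilon-\frac{2p-2}p}.$$

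The exponent of $N$ is $\varepsilon-\sigma_p$. Since $\langle x_{n+1}(u),J_pu\rangle\le6^{p-1}\|x_{n+1}(u)\|$ and $d/2\le N\le d$, the assertion follows after enlarging $K$. □

The same argument applies to the implicit net of [1].

**Corollary 3.3** *Let $p,\varepsilon,C,q,z$ be as in Theorem 3.2, with a single mapping $T$. Let $0<t<1$ and $0<(p-1)k\le2\lambda(1-t)$, and define $x_t(u)$ by*

$$x_t=P_C\big(tu+(1-k-t)x_t+kTx_t\big).$$

*Then some $u$ with $\|u-q\|=6\|z\|$ satisfies $\|x_t(u)-q\|\ge(6-Kt^{-1}d^{\,\varepsilon-\sigma_p})\|z\|$.*

*Proof* The right side of the equation is a $(1-t)$-contraction in $x_t$. Hence $x_t(u)$ is well defined, is nonexpansive in $u$, and satisfies $\|x_t(u)-u\|\le(k/t)\|u-Tu\|$. Repeat the preceding proof with $1/t$ in place of $n$. □

We now construct a mapping for which the exponent is attained.

**Theorem 3.4** *Let $p>2$, $\varepsilon>0$ and $0<\lambda<1$. There is a constant $K=K(p,\varepsilon)$ such that, for every $d$, there is a λ-strict pseudo-contraction $T:\ell_p^d\to\ell_p^d$ with $F(T)=[-e_1,e_1]$ and the following property. The scheme (1.3) with $C=E$, $T_i=T$, $\alpha_n=1/(n+1)$ and $k_n=\lambda/(2(p-1))$ satisfies*

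$$\operatorname{dist}(x_n(u),F)\le1+\frac{Kd^{\,\sigma_p+\varepsilon}}n\operatorname{dist}(u,F),\qquad u\in E,\ n\ge1.\tag{3.11}$$

*If $p<6$, one may take $\varepsilon=0$.*

*Proof* Put

$$r_*=\frac{(p-1)(1+2\nu)}{1+\nu}.$$

Then $r_*<2p-2$, and $r_*<p$ exactly when $p<6$. If $p<6$, take $r=p$. Otherwise, take $r\in(r_*,2p-2)$ so close to $r_*$ that

$$(2p-2)\Big(\frac1p-\frac1r\Big)\le\sigma_p+\varepsilon.\tag{3.12}$$

This is possible because the left side equals $\sigma_p$ at $r=r_*$.

Put $a=r-p\ge0$ and $b=2p-2-r>0$, so that $a+b=p-2$. The inequality $r>r_*$ is equivalent to $1+a-b\nu>0$. Let $\theta=\min\{1,1+a-b\nu\}$.

Let $Qx=\max\{-1,\min\{x_1,1\}\}\,e_1$ be the nearest point to $x$ in $[-e_1,e_1]$. Define

$$y=x-Qx,\qquad R=d^{1/r-1/p}\le1,\qquad\rho=\min\{\|y\|_r,R\},\qquad g(t)=\min\{|t|,R\}^a\,t.$$

With $g$ acting coordinatewise, and with $\gamma\in(0,1]$ chosen below, set

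$$Ux=\rho^b\,g(y),\qquad B_0x=Ux+\gamma\rho^{2p-2}x.$$

The mapping $B_0$ is continuous, vanishes on $[-e_1,e_1]$, and is locally Lipschitz elsewhere.

First we show that a multiple of $B_0$ satisfies (1.1). Let $x$ move along a line with unit direction $\xi$, and denote differentiation along this line by a dot. At almost every point of the line, $\dot y_j=\xi_j$ if $y_j\ne0$, and $\dot y_j=0$ if $y_j=0$. We claim that at almost every point with $\rho>0$ there is $w\ge0$ such that

$$\langle\dot U,J_p\xi\rangle\ge\theta\rho^{p-2}w^p,\qquad\|\dot U\|\le(p-1)\rho^{p-2}w,\qquad|\dot\rho|\,\|x\|\le2w.\tag{3.13}$$

Suppose that $\rho<R$. Then $g(y_j)=|y_j|^ay_j$. Hölder's inequality gives $\|y\|\le\|y\|_r/R<1$, so $\|x\|\le2$. Let $\zeta$ be the random variable that takes the value $\rho\xi_j/y_j$ with probability $|y_j|^r/\rho^r$, for each $j$ with $y_j\ne0$. Put $w=(\mathbb E|\zeta|^p)^{1/p}$. Then

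$$w^p=\sum_{y_j\ne0}\Big(\frac{|y_j|}\rho\Big)^a|\xi_j|^p,\qquad\dot\rho=\mathbb E\zeta,\qquad\langle g(y),J_p\xi\rangle=\rho^{1+a}\,\mathbb EJ_p\zeta.$$

In particular, $|\dot\rho|\le w$. Moreover,

$$\dot U=(1+a)\rho^b\big(|y_j|^a\dot y_j\big)_j+b\rho^{b-1}\dot\rho\,g(y).$$

Thus Lemma 2.2 gives

$$\langle\dot U,J_p\xi\rangle=\rho^{p-2}\big((1+a)w^p+b\,\mathbb E\zeta\cdot\mathbb EJ_p\zeta\big)\ge\theta\rho^{p-2}w^p.$$

Since $|y_j|\le\rho$, we have $\|(|y_j|^a\dot y_j)_j\|\le\rho^aw$. Since $p(1+a)\ge r$, we have $\|g(y)\|\le\rho^{1+a}$. As $1+a+b=p-1$, this proves (3.13) in the present case.

At almost every point where $\rho=R$, we have $\dot\rho=0$ and $\dot U_j=\rho^{p-2}\omega_j\xi_j$ with $0\le\omega_j\le1+a$. There (3.13) holds with $w^p=\sum_j\omega_j|\xi_j|^p$. The claim is proved.

By Young's inequality, there is $K_1=K_1(p)\ge1$ such that $4(p-1)\rho^{p-1}w\le\frac12\rho^p+K_1w^p$. Take $\gamma=\theta/(2K_1)$. From (3.13) we obtain

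$$\langle\dot B_0,J_p\xi\rangle\ge\rho^{p-2}\big(\theta w^p+\gamma\rho^p-4\gamma(p-1)\rho^{p-1}w\big)\ge\frac\gamma2\rho^{p-2}(w^p+\rho^p).$$

Since $\rho\le1$, we also have $\|\dot B_0\|\le5p\,\rho^{p-2}\max\{w,\rho\}$. Therefore

$$\|\dot B_0\|^2\le25p^2\rho^{p-2}\max\{w,\rho\}^p\le K_2\langle\dot B_0,J_p\xi\rangle,\qquad K_2=\frac{50p^2}{\gamma}.$$

In particular, $\|\dot B_0\|\le K_2$ almost everywhere, so $B_0$ is Lipschitz along the line. Integrating over a segment of length $l$ and using the Cauchy–Schwarz inequality, we get

$$\|B_0(x+l\xi)-B_0x\|^2\le K_2\,l\,\langle B_0(x+l\xi)-B_0x,J_p\xi\rangle.$$

Since $J(l\xi)=lJ_p\xi$, the mapping $B=B_0/K_2$ satisfies (1.1). Hence $T=I-B/\lambda$ is a λ-strict pseudo-contraction.

Next, $\langle Ux,Jy\rangle\ge0$ and $\langle x,Jy\rangle\ge\|y\|^2$. So

$$\langle Bx,Jy\rangle\ge\frac\gamma{K_2}\rho^{2p-2}\|y\|^2.\tag{3.14}$$

It follows that $F=F(T)=[-e_1,e_1]$. If $\operatorname{dist}(x,F)=\|y\|\ge1$, then $\rho=R$.

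Finally, we estimate the iterates. The scheme can be written as

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I-\kappa_nB)x_n,\qquad\frac1{2(p-1)}\le\kappa_n\le\frac1{p-1}.$$

Put

$$\Delta_n=\operatorname{dist}(x_n,F),\qquad c=\frac{\gamma R^{2p-2}}{4(p-1)K_2}\le1.$$

Apply Lemma 2.1 to $x_n$ and $Qx_n$, and use (3.14). The distance from $(I-\kappa_nB)x_n$ to $F$ is always at most $\Delta_n$, and it is at most $(1-c)\Delta_n$ if $\Delta_n\ge1$. Since the distance to $F$ is a convex function,

$$(n+1)\Delta_{n+1}\le\Delta_1+\max\{n,(1-c)n\Delta_n\}.$$

Induction gives $n\Delta_n\le n+\Delta_1/c$. By (3.12), $R^{-(2p-2)}\le d^{\,\sigma_p+\varepsilon}$, and $R=1$ if $p<6$. This proves (3.11). □

**Corollary 3.5** *Let $p>2$. Consider all families of λ-strict pseudo-contractions of a closed convex nonexpansive retract $C$ of $\ell_p^d$ such that $F$ has diameter $D\in(0,\infty)$ and $C$ contains all points within distance $3D$ of $F$. Let $\tau_p(d)$ be the least halving time of (1.3) over all these families and all admissible parameters. Then*

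$$\lim_{d\to\infty}\frac{\log\tau_p(d)}{\log d}=\sigma_p.$$

*For $p<6$, the sequence $\tau_p(d)$ is bounded. Both assertions remain true if we fix λ and require $C=\ell_p^d$.*

*Proof* In Theorem 3.4 the parameters are admissible and $D=2$. If $\operatorname{dist}(u,F)\ge4$ and $n\ge4Kd^{\,\sigma_p+\varepsilon}$, then (3.11) gives $\operatorname{dist}(x_n(u),F)\le\frac12\operatorname{dist}(u,F)$. This proves the upper bounds.

For $p\le6$ the lower bound is $\tau_p(d)\ge1$. Let $p>6$, and choose $q\pm z\in F$ with $\|z\|=D/2$. Then $q\in F$, and $F$ lies in the ball of radius $D$ about $q$. If $Kn\,d^{\,\varepsilon-\sigma_p}<1$, the anchor given by Theorem 3.2 satisfies

$$2D\le\operatorname{dist}(u,F)\le3D,\qquad\operatorname{dist}(x_{n+1}(u),F)>\tfrac32D.$$

Hence $\tau_p(d)\ge d^{\,\sigma_p-\varepsilon}/K$. □

**Remark 3.6** These results bear on the theorems of [1] in the following ways.

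(i) For $p>6$, no admissible choice of $\alpha_n$, $k_n$ or $\eta_i^n$, and no favourable choice of mappings in the class of Corollary 3.5, gives a halving time independent of the dimension. Yet all the spaces $\ell_p^d$ satisfy the hypotheses of [1] with the same constant $C_2$.

(ii) The exponent $\sigma_p$ cannot be increased. It is attained, up to an arbitrarily small loss, by one mapping with constant step size and with parameters that satisfy the conditions of [1].

(iii) Affine mappings are slower. If $C=E$ and all $T_i$ are affine, the symmetrized mapping in the proof of Theorem 3.2 is linear, and hence is a scalar multiple of the identity. Letting $s\to0$ in (3.1) bounds this scalar by $\delta^{p-2}$. So for affine families and every $p>2$, Theorem 3.2 holds with $d^{\,2/p-1}$ in place of $d^{\,\varepsilon-\sigma_p}$. Note that $1-2/p>\sigma_p$.

(iv) The lower bounds concern the scheme (1.3) under (1.4) and its implicit version, not arbitrary algorithms. For $p\ge6$ we have not determined the factor $d^{o(1)}$.
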